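\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IntSat}{\textsf{IntSat}\xspace}
\newcommand{\CutSat}{\textsf{CutSat}\xspace}
\newcommand{\CutSatpp}{\textsf{CutSat++}\xspace}
\newcommand{\proc}{\textsf{Conflict\_\allowbreak analysis\_\allowbreak Backjump\_\allowbreak Learn}\xspace}
\newcommand{\Slab}{\textsf{Find\_Slab}\xspace}
\newcommand{\Dive}{\textsf{Dive}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\poly}{\mathrm{poly}}

\title{\IntSat without Bounds: Conflict-Driven Integer Linear Programming
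in Fixed-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \IntSat method of Nieuwenhuis, Oliveras and Rodr\'\i guez-Carbonell solves
integer linear programs by conflict-driven search, without LP relaxations. It
is known to terminate when all variables are bounded. We show that it can need
doubly exponentially many conflicts on eight bounded variables, and that on
some unbounded inputs none of its executions halts. We then extend it with a
rule that derives, by cut-based conflict analysis, a linear form with few
possible values. The extended method is terminating, sound and complete on
every input, for every valid conflict analysis procedure, and it still solves
no LP relaxation. With a simple decision strategy it decides a problem with $n$
variables and $L$ bits after $2^{O(n^2)}L$ conflicts, in time
$2^{O(n^2)}\poly(L)$. Earlier conflict-driven calculi for unbounded problems
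were, to our knowledge, only proved to terminate.
\end{abstract}

\section{Introduction}
\label{intro}

Modern SAT solvers owe much of their strength to \emph{Conflict-Driven
Clause-Learning (CDCL)} \cite{GRASP}. A CDCL solver makes decisions and
propagates their consequences. When it reaches a conflict, it works out the
cause and jumps back to a point where the conflict can be avoided. With $n$
propositional variables, the process ends after $2^{O(n)}$ steps, whichever
decisions are made.

Several calculi carry this scheme over to Integer Linear Programming (ILP),
among them \CutSat \cite{CutSat}, \CutSatpp \cite{CutSatpp} and \IntSat
\cite{N14,NOR}. The last one allows any bound as a decision, and any conflict
analysis that meets a short list of requirements. The main theorem of
Nieuwenhuis, Oliveras and Rodr\'\i guez-Carbonell \cite{NOR} states that all the
resulting algorithms are terminating, sound and complete, provided that the
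input bounds each variable from both sides.

Compared with the propositional case, this guarantee leaves two gaps:
\begin{itemize}
\item Unbounded variables are excluded. They can be handled by adding a priori
  bounds \cite{Papadimitriou}, by an LP-based transformation into a bounded
  problem \cite{Bromberger}, or by lazy quantifier elimination with
  divisibility constraints, as in \CutSatpp. Each of these can produce
  variables whose domains are exponentially large in the length of the input.
\item Large domains are expensive. It is well known that bound propagation may
  remove their values one at a time \cite{Bordeaux}. We will see that the
  number of conflicts can even be exponential in the size of the domains.
\end{itemize}

This article closes both gaps. The user marks some bounded variables as
\emph{guarded}, typically those with small domains. The other $k$ variables
may have large or infinite domains. We add to \IntSat one rule, which is
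applied when the guarded variables have been fixed. It finds a solution, a
conflict, or an integer linear form with at most $16^k+1$ possible values, on
which the search goes on. Theorem \ref{main} shows that termination, soundness
and completeness then hold for all inputs, and that the number of conflicts is
linear in the length of the input once $k$ and the guarded domains are fixed.
The theorem of \cite{NOR} is the case $k=0$. With no guarded variables, we
obtain a conflict-driven version of Lenstra's theorem \cite{Lenstra} that ILP
takes polynomial time in fixed dimension.

Faster algorithms for ILP exist outside this family \cite{Luo}, and we do not
improve on them. What is new is that a fixed-parameter bound is reached with
the means of a conflict-driven solver: integer decisions, violated constraints
and cuts, together with Gaussian elimination and unimodular changes of
variables.

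Section \ref{prelim} recalls the necessary background. Section \ref{slabs}
first shows why a new rule is needed (Section \ref{obstacle}). It then gives
the extended algorithm and the main theorem (Section \ref{core}), the
procedures behind the rule (Sections \ref{dives} and \ref{finding}), and two
extensions (Section \ref{extensions}). Section \ref{implem} bounds the numbers
that arise. Open questions appear in Section \ref{future}, and related work in
Section \ref{related}. The longer proofs are in the appendices.

\section{Preliminaries}
\label{prelim}

\subsection{Integer Linear Programming}

We use the terminology of \cite{NOR}. A \emph{constraint} is an inequality
$a_1x_1+\dots+a_nx_n\le a_0$ with integer coefficients. Solutions are integer,
and $S\models C$ means that all solutions of $S$ satisfy $C$. Before a
constraint is stored, its denominators are cleared and it is
\emph{normalised}: a non-zero left-hand side is divided by the gcd of its
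coefficients, and the right-hand side is divided likewise and rounded down. A
\emph{cut} is a non-negative combination of two constraints. It
\emph{eliminates} $x$ if the coefficient of $x$ becomes zero.

A \emph{bound} has the form $x\le a$ or $a\le x$. The bounds $x\le a$ and
$a+1\le x$ are each other's \emph{negation}, written with a bar. Let $A$ be a
set of non-contradictory bounds. A bound is \emph{fresh} in $A$ if neither it
nor its negation follows from $A$. A variable is \emph{defined} if $A$ leaves
it one value. A constraint is \emph{false} in $A$, or a \emph{conflict}, if
$\sum_i\min_A(a_ix_i)>a_0$. If $e=(a_0-\sum_{i\ne j}\min_A(a_ix_i))/a_j$ is
finite, the constraint and $A$ \emph{propagate} $x_j\le\lfloor e\rfloor$ when
$a_j>0$, and $\lceil e\rceil\le x_j$ when $a_j<0$.

A real solution $w\ge0$ of a system $Pw=q$ is \emph{basic} if the columns of
$P$ in its support are linearly independent. We need the following standard
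form of Carath\'eodory's theorem.

\begin{lemma}
\label{basic}
Given a rational solution $w\ge0$ of a rational system $Pw=q$ and a rational
linear cost, one can find in polynomial time either a basic solution of no
larger cost, or a vector $\delta\ge0$ of negative cost with $P\delta=0$.
\end{lemma}

\begin{proof}
If $w$ is not basic, Gaussian elimination gives an integer $\delta\ne0$ with
$P\delta=0$, supported within the support of $w$, whose length is polynomial in
that of $P$. Choose its sign so that its cost is non-positive. If $\delta\ge0$,
return it when its cost is negative, and negate it otherwise. Now $\delta$ has
a negative entry. Move $w$ along $\delta$ until a positive coordinate vanishes,
and repeat. Each move shrinks the support and adds polynomially many bits.
\end{proof}

\subsection{\IntSat}
\label{recall}

\IntSat maintains a set $S$ of constraints and a stack $A$ of bounds. It pushes
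fresh propagated bounds until none is left or a conflict appears. In the absence
of a conflict, it outputs a solution if all variables are defined, and
otherwise pushes a fresh bound as a \emph{decision}. A conflict on a stack
without decisions proves infeasibility. Any other conflict is passed to a
procedure \proc.

Each non-decision bound $B$ is \emph{justified}: it has a \emph{reason set}
$RS$ of bounds below it with $S\cup RS\models B$, and its \emph{reason
constraint}, if it has one, follows from $S$.

\begin{definition}[\cite{NOR}]
Procedure \proc is \emph{valid} if it always returns a finite set $T$ of
consequences of $S$ and a stack $A_1B$, where $A=A_1DA_2$ for a decision $D$,
and $B$ is fresh in $A_1$ and justified.
\end{definition}

Two such procedures are given in \cite{NOR}. Their validity relies only on the
bounds of the stack being fresh when pushed and, decisions apart, justified.
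\begin{itemize}
\item The \emph{resolution-based} procedure starts with a \emph{conflicting
  set} of bounds that falsify the conflict. It replaces the topmost one by its
  reason set until a single bound $B_{top}$ of the last decision level remains.
  (Should none remain, we add the last decision to the set.) It jumps back to
  the highest level of the other bounds and pushes $\no{B_{top}}$. The
  negations of the bounds in the final set form a clause. If at most one of
  them is on a non-binary variable, the clause may be learned as a constraint.
  For example, $1\le p\,\lor\,c\le x$ becomes $c-(c-l)p\le x$ when $p$ is
  binary, $l<c$ and $l\le x$ is in $S$.
\item The \emph{hybrid} procedure treats the conflicting set in the same way.
  In parallel it applies normalised eliminating cuts between the conflict and
  the reason constraints, and it learns the last result. It jumps back early if
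  this constraint propagates a fresh bound at a lower level.
\end{itemize}

\begin{theorem}[{\cite[Theorem 3.10]{NOR}}]
\label{old}
With a valid procedure, \IntSat terminates with the correct answer on every
finite input that contains a lower and an upper bound for each variable.
\end{theorem}

As in the examples of \cite{NOR}, we let the input bounds be pushed first.

\section{\IntSat with Slabs}
\label{slabs}

\subsection{The Large-Domain Problem}
\label{obstacle}

One might hope to cope with large domains by stopping propagation early and
choosing good decisions. For the two procedures above, this is impossible. Let
$S_\infty$ consist of $0\le z\le1$ and
\[
\begin{array}{rcrcrcr}
 2x-2y+3z&\le&4, &\qquad& -2x+2y+3z&\le&2,\\
 2x-2y-3z&\le&1, &      & -2x+2y-3z&\le&-1.
\end{array}
\]
Let $S_N$ be obtained by adding $0\le x\le N$ and $0\le y\le N$.

\begin{proposition}
\label{all-runs}
The sets $S_N$ and $S_\infty$ are infeasible. With the resolution-based or the
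hybrid procedure, every halting execution of \IntSat on $S_N$ performs at least
$(N-1)/4$ pushes and cuts in total, and no execution halts on $S_\infty$. This
remains true if propagation may be interrupted and restarts are allowed.
\end{proposition}

With unfortunate decisions the situation is exponentially worse, because a
backjump discards work that has not been recorded in any learned constraint.

\begin{proposition}
\label{some-runs}
For each $N\ge3$ there is an input of $O(\log N)$ bits, with four binary
variables and four variables with $N$ values each, on which \IntSat with either
procedure has an execution with at least $2^N-4$ conflicts.
\end{proposition}

\begin{proof}[Proof of both propositions]
See Appendix \ref{app:lower}.
\end{proof}

Thus a reduction to a bounded problem secures termination, but it does not give
polynomial time even for three variables.

\subsection{The Core Algorithm}
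\label{core}

In $S_\infty$ the variables $x$ and $y$ are unbounded, but $x-y$ lies between
$0$ and $1$. The new rule looks for forms of this kind. Below, multipliers
$\lambda,\mu,\nu$ are non-negative rational row vectors, and $e_1$ is the first
unit row vector.

\begin{definition}
\label{answers}
Let $My\le r$ be a system with integer data and $d$ variables. An
\emph{answer} for it is one of the following:
\begin{enumerate}
\item a \emph{solution} $y\in\ints^d$;
\item a \emph{refutation}, that is, multipliers $\nu$ with $\nu M=0$ and
  $\nu r<0$;
\item if $d\ge1$, a \emph{slab}, that is, a unimodular matrix $U$ and
  multipliers $\lambda,\mu$ with
  \[
  \lambda MU=e_1,\qquad \mu MU=-e_1,\qquad (\lambda+\mu)r\le16^d .
  \]
\end{enumerate}
\end{definition}

A slab shows that the first coordinate of $U^{-1}y$ lies in the short interval
$[-\mu r,\lambda r]$. Section \ref{finding} describes a procedure \Slab that
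computes an answer.

Let $S_0$ be the input. Choose as \emph{guarded} any set of variables $x_i$
that have bounds $lb_i\le x_i\le ub_i$ in $S_0$. We may assume $lb_i\le ub_i$.
Let $k$ be the number of remaining input variables, and put
\[
W=\sum_{x_i\text{ guarded}}(ub_i-lb_i+2).
\]
Choose also an integer $H\ge0$, which is a budget for ordinary search on the
other variables.

The algorithm creates auxiliary variables. Such a variable is \emph{open} from
its creation until the first bound pushed on it is popped. A fresh bound is
\emph{admissible} in $A$ if
\begin{itemize}
\item its variable is guarded or open, or
\item no variable is open, and $A$ has fewer than $H$ bounds on variables that
  are not guarded.
\end{itemize}

The algorithm keeps a unimodular change of coordinates for the $k$ unguarded
input variables. If $j$ variables are open, they are the first $j$ coordinates,
and $y$ denotes the other $k-j$. Initially the change is the identity. When a
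variable ceases to be open, the change that preceded its creation is restored.
Let $\xi$ be the vector of guarded and open variables. In the current
coordinates, $S_0$ reads
\[
Q\xi+My\le b .
\]
If $\xi$ is defined, with value $\xi^*$, the \emph{residual system} is
$My\le r$, where $r=b-Q\xi^*$.

\emph{\IntSat with slabs} starts with $S=S_0$ and with the two input bounds of
each guarded variable on the stack. It proceeds as follows.

\begin{enumerate}[label=\arabic*.]
\item \textsf{Propagate}: push admissible propagated bounds, with their
  reasons, until none is left or there is a conflict.
\item \textbf{If} there is no conflict, either \textsf{Decide} an admissible
  bound or, provided that $\xi$ is defined, call \Slab on the residual system
  and treat its answer as follows. Then go to step 1.
  \begin{enumerate}[label=2.\arabic*.]
  \item For a solution $y$, output $(\xi^*,y)$ in the input coordinates and
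    halt.
  \item For a refutation $\nu$, learn $\nu Q\xi\le\nu b$. This is a conflict.
  \item For a slab $(U,\lambda,\mu)$, pass from $y$ to the coordinates
    $U^{-1}y$. Create a variable $z$ for the first of them, and add to $S$ the
    equation that expresses $z$ in the input variables. Learn
    \[
    z+\lambda Q\xi\le\lambda b,\qquad -z+\mu Q\xi\le\mu b .
    \]
    Push $z\le\lfloor\lambda r\rfloor$ and then $\lceil-\mu r\rceil\le z$, with
    the bounds defining $\xi$ as reason set. If the second bound contradicts
    the first, omit it; the second learned constraint is then a conflict.
  \end{enumerate}
\item \textbf{If} there is a conflict and no decision, output `infeasible' and
  halt.
\item \textbf{If} there is a conflict and some decision, call \proc, obtaining
  $T$ and $A_1B$, and add $T$ to $S$. If $B$ is admissible in $A_1$, continue
  with the stack $A_1B$. Otherwise pop $A$ through its last decision and push
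  the negation of that decision, with all remaining bounds as reason set. Go to
  step 1.
\end{enumerate}

When every variable is guarded, all fresh bounds are admissible and \Slab only
confirms a total assignment. The algorithm is then the original \IntSat.

\begin{example}
Consider $S_\infty$ with $z$ guarded and $H=0$, and decide $z\le0$. The
residual system contains $2x-2y\le1$ and $-2x+2y\le-1$. One possible answer is
the slab with first coordinate $u=x-y$ and multiplier $1/2$ on each of these
rows. The algorithm learns $2u-3z\le1$ and $-2u-3z\le-1$, and pushes $u\le0$.
The second constraint is now false, and conflict analysis replaces the decision
by $1\le z$. A second slab gives a conflict in the same way. No decision is
left, so the input is infeasible.
\end{example}

The next theorem is our main result. Its count of conflicts includes the
violated constraints that are analysed inside \Slab.

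\begin{theorem}
\label{main}
Assume that \proc is valid. Let $S_0$ be any finite set of constraints, of $L$
bits, and let $k$, $W$ and $H$ be as above. Then the following hold for every
execution of \IntSat with slabs.
\begin{enumerate}
\item It terminates. It outputs a solution if $S_0$ has one, and `infeasible'
  otherwise.
\item It goes through at most $\tau=2^{W+H+1+k(16^k+2)}$ stacks. If each
  decision on an open variable defines that variable, one can take
  $\tau=2^{W+H+1}(2\cdot16^k+5)^k$.
\item It meets at most $\tau\,(k+1)^{O(k)}L$ conflicts.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{fpt}
Use the resolution-based procedure, take $H=0$, and let each decision on an
open variable define it. Then the running time is $2^{O(W+k^2)}\poly(L)$. In
particular, with no guarded variables, any input with $n$ variables is decided
after $2^{O(n^2)}L$ conflicts and in time $2^{O(n^2)}\poly(L)$.
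\end{corollary}

\begin{proof}[Proof of the theorem and the corollary]
See Appendix \ref{app:main}.
\end{proof}

The value of $\tau$ does not depend on the coefficients, on the number of
constraints, or on the domains of the unguarded variables. Its exponential
dependence on $W$ is unavoidable: if all variables in Proposition
\ref{some-runs} are guarded, then $W=4N+16$. If only the binary variables are
guarded and $H$ is constant, both families of Section \ref{obstacle} are refuted
after $O(\log N)$ conflicts, whichever admissible decisions are made.

\subsection{Cut-based Dives}
\label{dives}

We now turn to \Slab. Fix a system $My\le r$ with $d\ge1$ variables, and
coordinates $x=U^{-1}y$ with $U$ unimodular. Let $\rho$ be obtained by adding
$1/2$ to each entry of $r$. This keeps the integer solutions, and will let us
bound the multipliers. A \emph{derived function} is an affine function
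\[
\lambda(\rho-MUx),\qquad\lambda\ge0,
\]
stored together with $\lambda$. It stands for the constraint that its value is
non-negative. Combining two derived functions is thus a cut without rounding.

\begin{definition}
A \emph{pair for $x_i$} consists of derived functions $(F,G)$ such that $F+x_i$
and $G-x_i$ depend only on $x_1,\dots,x_{i-1}$. Its \emph{gap} is $F+G$. A
\emph{frame} is a list of pairs $(F_i,G_i)$, one for each $x_i$, whose gaps are
constants $\eta_i$, called \emph{widths}.
\end{definition}

Once $x_1,\dots,x_{i-1}$ are fixed, $F$ and $G$ are reason constraints for an
upper and a lower bound on $x_i$. The gap is the cut that eliminates $x_i$
between them, and its value is the length of the resulting interval. A frame
describes a parallelepiped that contains all solutions.

The procedure below uses the conflicts of a short search to improve a frame.
When $\Dive(j)$ is called, $x_1,\dots,x_{j-1}$ have integer values. We write
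$v$ for the current values.

\begin{enumerate}[label=\arabic*.]
\item \textbf{If} $j=d+1$, return $Uv$ if it is a solution. Otherwise some row
  $t$ is violated, which counts as a conflict. Return $\rho_t-M_tUx$.
\item Let $(F,G)=(F_j,G_j)$. \textbf{While} $\omega=(F+G)(v)$ exceeds
  $\eta_j/4^j$, do the following.
  \begin{enumerate}[label=2.\arabic*.]
  \item \textsf{Decide}: let $v_j$ be an integer nearest to the middle of the
    interval given by $(F,G)$. Call $\Dive(j+1)$. If it finds a solution,
    return it.
  \item \textsf{Conflict analysis}: let $E$ be the function that was returned
    or, if a pair $(F',G')$ was returned, its gap. Let $g$ be the coefficient
    of $x_j$ in $E$.
  \item \textsf{Backjump}: if $g\ne0$ and $E(v)\le|g|\,\omega/4$, put $E/|g|$
    in place of $F$ if $g<0$, or of $G$ if $g>0$, and continue the loop.
  \item Otherwise leave this level. If a single function was returned, return
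    it. If a pair was returned, return $(F'+gF,\,G')$ when $g\ge0$, and
    $(F'-gG,\,G')$ when $g<0$.
  \end{enumerate}
\item Return $(F,G)$.
\end{enumerate}

The cut $E$ need not be false at $v$, just as in the rounding problem of
\cite{NOR}. It is useful all the same. Either it removes a fixed fraction of
the interval of $x_j$, or it depends so little on $x_j$ that this variable can
be eliminated from it at small cost.

\begin{lemma}
\label{dive}
Assume that $\eta_i\ge4^{i+1}$ for all $i$. Then $\Dive(1)$ ends after at most
$11^d\,d!$ conflicts. It returns a solution, or a derived function that is a
negative constant, or a pair for some $x_i$ whose gap is a constant at most
$\eta_i/4$. Each value $v_j$ that it tries lies in the interval given by
$(F_j,G_j)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:slab}.
\end{proof}

\subsection{Finding Slabs}
\label{finding}

A frame with small $\eta_1$ gives a slab, and a frame with all widths large can
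be improved by a dive. In the remaining case we move a small width towards the
front, as in lattice basis reduction \cite{LLL,LovaszScarf}.

A frame is \emph{reduced} if, for each $i$, the coefficients of
$x_1,\dots,x_{i-1}$ in $G_i$ lie in $[-\frac12,\frac12]$. To achieve this, for
$i=2,\dots,d$ in turn, add to the coordinate $x_i$ the combination of earlier
coordinates obtained by rounding those coefficients. This unimodular change
preserves the pairs and their widths.

\begin{lemma}
\label{exchange}
Suppose that a reduced frame with positive widths has $\eta_{i+1}<\eta_i/4$.
After exchanging $x_i$ and $x_{i+1}$, cuts give a frame in which the other
pairs are unchanged and the widths at positions $i$ and $i+1$ satisfy
\[
\eta_i'\le\tfrac34\eta_i,\qquad \eta_{i+1}'\le\eta_i,\qquad
\eta_i'\eta_{i+1}'\le2\eta_i\eta_{i+1}.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:slab}.
\end{proof}

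Multipliers $(\lambda,\mu)$ give a pair for $x_i$ with constant gap exactly
when
\begin{equation}
\label{eq:pair}
(\lambda+\mu)M=0,\qquad(\lambda MU)_i=1,\qquad(\lambda MU)_j=0\ \text{ for }j>i.
\end{equation}
The width is then $(\lambda+\mu)\rho$. We write $(\lambda_i,\mu_i)$ for the
multipliers of $(F_i,G_i)$.

Procedure \Slab can now be stated. If $d=0$, it returns the empty solution when
$r\ge0$, and otherwise the unit vector of a negative entry of $r$. Suppose
$d\ge1$. Let $\ell\ge1$ be the least integer such that $2^\ell$ bounds the
absolute values of the entries of $M$ and $r$; a larger value would also do.
Set $R=2^\ell$.

\begin{enumerate}[label=\arabic*.]
\item \textsf{Start}: append to $My\le r$ the temporary \emph{box rows}
  $\pm y_i\le R$. With $U=I$, they give a frame whose widths are all $2R+1$.
\item \textsf{Simplify}: make each pair basic by Lemma \ref{basic}, using the
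  equations \eqref{eq:pair} and the width as cost. If the lemma returns instead
  a vector $(\delta,\delta')$ of negative cost, go to step 6 with the
  refutation $\delta+\delta'$. If some $(\lambda_i+\mu_i)r$ is negative, go to
  step 6 with the refutation $\lambda_i+\mu_i$. Otherwise reduce the frame.
\item \textbf{If} $\eta_1\le16^d$, go to step 6 with the slab
  $(U,\lambda_1,\mu_1)$.
\item \textsf{Exchange}: if $\eta_{i+1}<\eta_i/4$ for some $i$, apply Lemma
  \ref{exchange} and go to step 2.
\item Call $\Dive(1)$. If it gives a solution, return it. If it gives a
  negative constant, go to step 6 with its multipliers as refutation. If it
  gives a pair for $x_i$, put this pair in place of $(F_i,G_i)$ and go to
  step 2.
\item \textsf{Exit}: in the case of a refutation, scale it and apply Lemma
  \ref{basic}, with cost $\nu r$, to make it a basic solution of $\nu M=0$,
  $\sum_t\nu_t=1$. If all box rows have multiplier zero in the refutation or
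  slab, return it. Otherwise delete the box rows, replace $R$ by $R^2$ and go
  to step 1.
\end{enumerate}

Growing boxes are proposed in \cite{NOR} as a way of finding solutions. Here
they also lead to proofs of infeasibility, because the multipliers show when
the box has become irrelevant. No constraint learned by the core algorithm
depends on it.

\begin{theorem}
\label{slab}
For $d\ge1$, procedure \Slab returns an answer for a system with $m$ rows after
at most $(d+1)^{O(d)}\ell$ conflicts, in time $(d+1)^{O(d)}\poly(m,\ell)$. The
numbers in the answer have $(d+1)^{O(1)}\ell$ bits, and at most $2d$
multipliers are non-zero.
\end{theorem}

\begin{proof}
See Appendix \ref{app:slab}.
\end{proof}

\subsection{Extensions}
\label{extensions}

\emph{Mixed problems.} Consider $Cx+Kw\le b$ with $x$ integer and $w$ real. By
Farkas' lemma, a point $x$ extends to a solution exactly when
$\gamma Cx\le\gamma b$ for the primitive integer generators $\gamma$ of the
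extreme rays of $\{\gamma\ge0:\gamma K=0\}$. These finitely many constraints
have $\poly(L)$ bits each \cite{Schrijver}. Take them as $S_0$, without storing
them, and initialise $S$ with the input constraints that do not contain $w$.
Procedure \Slab needs only a bound on the entries of $S_0$ and, for a given
integer point, a violated row if there is one. A linear program in $w$ supplies
such a row. The proof of Theorem \ref{main} does not use the number of rows of
$S_0$, nor that they all belong to $S$. Hence the theorem holds for mixed
problems, with $\poly(L)$ in place of $L$ and with $k$ counting only integer
variables. This extension is the one place where an LP solver is called.

\emph{Optimisation.} The minimum of an integer objective $cx$ over a feasible
system $Cx\le b$ is $-\infty$ exactly when $Cx\le0$, $cx\le-1$ has an integer
solution. Otherwise it has $\poly(L)$ bits \cite[Chapters 16 and
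17]{Schrijver}. Binary search therefore solves the optimisation problem within
the time bound of Corollary \ref{fpt} for no guarded variables.

\section{Implementation}
\label{implem}

The procedures require exact arithmetic. Multiplier vectors are stored sparsely,
with a common denominator. The following lemma shows that the numbers remain
short, however many rounds are performed. Let $\beta=2^{\ell+1}\sqrt d$, and
let $f_i=\lambda_iM$ be the linear part of $G_i$ in the coordinates $y$.

\begin{lemma}
\label{sizes}
Whenever \Slab reaches step 3,
\begin{equation}
\label{eq:weights}
0<\tfrac12\|\lambda_i+\mu_i\|_1\le\eta_i\le2R+1
\qquad\text{and}\qquad \|f_i\|_2\le\beta\eta_i
\end{equation}
for all $i$. The entries of $U$, $U^{-1}$, $\lambda_i$ and $\mu_i$ then have
$(d+1)^{O(1)}\log R$ bits. The hypothesis of Lemma \ref{dive} holds at step 5,
and the numbers computed in the dive have $2^{O(d)}\log R$ bits.
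\end{lemma}

\begin{proof}
Step 2 has checked that $(\lambda_i+\mu_i)r\ge0$, so
\[
\eta_i=(\lambda_i+\mu_i)r+\tfrac12\|\lambda_i+\mu_i\|_1
\ge\tfrac12\|\lambda_i+\mu_i\|_1 .
\]
This is positive because $\lambda_i\ne0$. Each row of $M$ has Euclidean norm at
most $\beta/2$, which gives the bound on $f_i$. At step 5 the tests of steps 3
and 4 have failed, and so $\eta_i>16^d/4^{i-1}\ge4^{i+1}$. By Lemmas
\ref{basic}, \ref{dive} and \ref{exchange}, no step increases the largest width
while $R$ is fixed. This proves \eqref{eq:weights}.

Let $c_i$ be row $i$ of $U^{-1}$. Since the frame is reduced,
\begin{equation}
\label{eq:triangular}
f_i=c_i+\sum_{j<i}s_{ij}c_j\qquad\text{with }|s_{ij}|\le\tfrac12 .
\end{equation}
By induction, $\|c_i\|_2\le(3/2)^{i-1}\beta(2R+1)$. As $R\ge2^\ell$, this
bounds $U^{-1}$ as claimed, and Cramer's rule bounds $U$. Each pair is a basic
solution of the at most $2d$ equations \eqref{eq:pair}. Up to a column exchange,
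the matrix $U$ used in those equations was the identity or the matrix of the
preceding round. So Cramer's rule bounds the multipliers too.

In a dive, each $v_j$ lies in the interval given by $(F_j,G_j)$, and hence has
$(d+1)^{O(1)}\log R$ bits. Every function formed in $\Dive(j)$ comes from
$F_j$, $G_j$ and results of $\Dive(j+1)$ by a bounded number of operations,
regardless of the number of iterations. Each operation is an addition, or a
scaling by a coefficient $|g|$ or its inverse. Hence bit lengths and supports
grow by at most a constant factor per level.
\end{proof}

\section{Future Work}
\label{future}

The algorithm has not been implemented, and we make no claim about its
practical speed. The choice of the guarded variables and of $H$ is a matter for
experiments. So is the reuse of frames between calls to \Slab.

On the theoretical side, the factor $2^{O(k^2)}$ comes from the width $16^k$
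of the slabs. Slabs of polynomial width would reduce it to $k^{O(k)}$, but we
do not know how to obtain them from dives. Also, like Theorem \ref{old}, our
theorem does not cover unrestricted restarts.

\section{Related Work and Conclusions}
\label{related}

The framework, the notion of a valid procedure and the lexicographic approach
to termination are those of \cite{N14,NOR}. Unbounded and mixed problems are
listed as future work in \cite{NOR}, where calling an LP solver for the real
variables is also suggested.

The closest earlier result on unbounded problems is the termination and
completeness of \CutSatpp, due to Bromberger, Sturm and Weidenbach
\cite{CutSatpp}, which repairs \CutSat \cite{CutSat}. We have borrowed their
separation of guarded from unguarded variables. They treat the latter by lazy
Cooper elimination, which introduces divisibility constraints and variables
whose domains grow with the coefficients. We know of no bound for that calculus
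that is polynomial in fixed dimension. Our auxiliary variables have domains
bounded in terms of $k$ alone. Bromberger's transformation \cite{Bromberger}
produces a bounded problem in polynomial time, but it needs linear programming
and leaves the difficulty of Section \ref{obstacle} in place. Dillig, Dillig
and Aiken \cite{Dillig} branch on derived linear forms within a simplex-based
solver.

Several ideas come from the geometry of numbers. Branching on a form with few
values is due to Lenstra \cite{Lenstra}. The reduction and exchange steps, and
their analysis through products of lengths, follow Lenstra, Lenstra and
Lov\'asz \cite{LLL}. Lov\'asz and Scarf \cite{LovaszScarf} reduce bases with
respect to widths, which they compute by linear programming. Shrinking an
enclosing polytope by violated constraints goes back at least to Yamnitsky and
Levin \cite{YL}. Veselov et al.\ \cite{Veselov} give a Lenstra-type algorithm
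that, like a dive, queries only integer points. The best running time known to
us for general ILP is $2^{O(n)}\poly(L)$; see Luo \cite{Luo}, who also reports
concurrent work of Letwin, Reis and Rothvoss.

A dive is close to the conflict resolution method of Korovin, Tsiskaridze and
Voronkov \cite{KTV} for rational arithmetic, which also performs
Fourier--Motzkin steps on demand. The additional ingredient is the use of cuts
that are not false, in steps 2.3 and 2.4 of $\Dive$. It guarantees that a number
of conflicts depending only on the dimension shrinks a width by a constant
factor. As a result, \IntSat can dispense with variable bounds and run in
fixed-parameter time, while keeping its freedom from LP relaxations.

\appendix

\section{Proofs of the Lower Bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition \ref{all-runs}]
Put $u=x-y$. The four main constraints say that
$|2u-1|+|3z-\frac32|\le\frac32$. At an integer point the left-hand side is at
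least $\frac52$, so there is no solution.

Let $N$ be finite or infinite. For an integer $t$ with $1\le t<N$, the four
real points
\[
P_t=\bigl\{(t+\tfrac12,t,0),\ (t+\tfrac12,t,1),\ (t,t,\tfrac12),\
(t+1,t,\tfrac12)\bigr\}
\]
satisfy $S_N$. Consider a finite execution with $s$ pushes and cuts, where
$4s<N-1$. We show that it does not output `infeasible'.

Discard $t$ if $x\le t$ or $t+1\le x$ is ever pushed. Discard it also if, for
some cut whose coefficients of $x$ and $y$ have non-zero sum, a point of $P_t$
satisfies the cut before normalisation but not after. At such a point the
normalised left-hand side lies strictly between two consecutive integers, which
are determined by the cut. It changes by a non-zero integer when $t$ increases
by one. So a cut discards at most four values of $t$, and a push at most one.
Fix a value $t$ that is not discarded.

First, all points of $P_t$ satisfy every normalised cut made by the hybrid
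procedure. Its premises are input constraints or earlier cuts, so by induction
only the rounding needs attention. If the coefficients of $x$ and $y$ have
non-zero sum, it is harmless by the choice of $t$. Otherwise, since a variable
has been eliminated, the normalised left-hand side is $0$, $\pm u$ or $\pm z$.
The maximum of each of these on $P_t$ is an integer, so rounding is again
harmless.

Now let $p=(t+\frac12,t,0)$. For each pushed bound $B$, the point $p$ satisfies
either $B$ or $\no B$. We prove by induction along the execution that $p$
satisfies $S$, violates every conflicting set, and satisfies each non-decision
bound whose reason set it satisfies.
\begin{itemize}
\item If a constraint and a reason set propagate $B$, no real point satisfies
  them together with $\no B$. This covers propagations and early backjumps.
\item No real point satisfies both a conflict and the bounds that falsify it.
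  So $p$ violates the initial conflicting set. This persists when a bound is
  replaced by its reason set, or when a bound is added.
\item If $p$ satisfies the final conflicting set apart from $B_{top}$, it
  violates $B_{top}$ and hence satisfies $\no{B_{top}}$.
\item The point $p$ satisfies the clause obtained from the final conflicting
  set. As $p$ satisfies $S$ and $t\ge1$, the variable $x$ is not binary. So all
  binary variables have value $0$ or $1$ at $p$. At such a point the converted
  constraint follows from the clause and the bound of $S$ used to convert it.
\end{itemize}
Thus $p$ satisfies every stack without decisions, and no constraint of $S$ is
false in such a stack. Nothing in the argument depends on exhaustive
propagation or on the absence of restarts.
\end{proof}

\begin{proof}[Proof of Proposition \ref{some-runs}]
Take two disjoint copies, numbered $0$ and $1$, of the following system. It has
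binary variables $p,q$, variables $y,z$ with domain $[N,2N-1]$, and the four
constraints
\[
4N(a+a')+y+z\ge4N,\qquad a\in\{p,1-p\},\quad a'\in\{q,1-q\}.
\]
Since $0<y+z<4N$, these behave like the four clauses on $p$ and $q$. They
propagate nothing while $p$ and $q$ are undefined. As reason and conflicting
sets we take the current bounds that enter the relevant minimum.

Suppose that $p$ and $q$ are undefined, and that the current bounds include
$c\le y$ and $z\le c'$, with $y$ undefined. A \emph{move} in this copy is the
following sequence of steps.
\begin{enumerate}
\item Decide $y\le c$ and then $p\le0$. This propagates $1\le q$ and causes a
  conflict. The analysis ends with $\{p\le0,\ y\le c,\ z\le c'\}$, and pushes
  $1\le p$ at the level of $y\le c$.
\item Again $1\le q$ is propagated and there is a conflict. The analysis ends
  with $\{y\le c,\ z\le c'\}$. It jumps back to the level of $z\le c'$ and
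  pushes $c+1\le y$.
\end{enumerate}
Both final sets contain two non-binary bounds, so the resolution-based
procedure learns nothing. The cuts of the hybrid procedure are
\[
4Np+y+z\ge2N,\qquad 4N(1-p)+y+z\ge2N,\qquad y+z\ge0 .
\]
They hold throughout the initial domains. Hence they never propagate a fresh
bound, and cause no early backjump.

Let $\mathrm{Run}(N-1)$ do nothing. For $1\le i\le N-2$, let $\mathrm{Run}(i)$
work in copy $i\bmod2$. It first decides a bound that lowers the upper bound of
$z$ by one. Then it performs $\mathrm{Run}(i+1)$, a move, $\mathrm{Run}(i+1)$
again, and a second move.

By downward induction, $\mathrm{Run}(i)$ adds exactly one level to the stack,
consisting of its decision and two lower bounds on $y$. Indeed, any level left
by $\mathrm{Run}(i+1)$ belongs to the other copy, so the next move erases it
and jumps to the level opened by $\mathrm{Run}(i)$. Each copy owns at most
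$\lceil(N-2)/2\rceil$ such levels. So the decisions on $z$ are fresh, and before
a move the lower bound of $y$ exceeds $N$ by at most $N-2$. Thus $y$ is
undefined, as required.

Finally, $\mathrm{Run}(1)$ makes $2^{N-1}-2$ moves, each with two conflicts.
\end{proof}

\section{Proofs of the Results on Dives and Slabs}
\label{app:slab}

\begin{proof}[Proof of Lemma \ref{dive}]
We show by downward induction on $j$ that $\Dive(j)$ returns one of the
following:
\begin{enumerate}[label=(\alph*)]
\item a solution;
\item a derived function that depends only on $x_1,\dots,x_{j-1}$ and is
  negative at $v$;
\item a pair for some $x_i$ with $i\ge j$, whose gap depends only on
  $x_1,\dots,x_{j-1}$ and is at most $\eta_i/4^j$ at $v$.
\end{enumerate}
For $j=d+1$, a violated row has $M_tUv\ge r_t+1$, so the function returned is
negative at $v$.

Let $j\le d$. Inside the loop, $\omega>\eta_j/4^j\ge4$. The value $v_j$ is
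within $\frac12$ of the middle of the interval, and therefore
\begin{equation}
\label{eq:middle}
\tfrac38\omega\le F(v),\,G(v)\le\tfrac58\omega .
\end{equation}
By the induction hypothesis, $E$ depends only on $x_1,\dots,x_j$.

If step 2.3 applies, $E/|g|$ has coefficient $\pm1$ on $x_j$, so $(F,G)$ remains
a pair for $x_j$. The value of $E/|g|$ at $v$ is at most $\omega/4$. By
\eqref{eq:middle}, the new interval is contained in the old one, and the new
gap at $v$ is at most $\frac14\omega+\frac58\omega=\frac78\omega$. Initially
$\omega=\eta_j$, and $(7/8)^{11}<1/4$. So the loop has at most $11j$
iterations, and all values $v_j$ lie in the initial interval. If step 3 is
reached, its result has type (c) with $i=j$.

Suppose that step 2.4 applies. If the recursive result has type (b), then
$E(v)<0$, so step 2.3 can only have failed because $g=0$. Hence $E$ also has
type (b) at level $j$.

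Otherwise the result is a pair for some $x_i$ with $i>j$, and
$E(v)\le\eta_i/4^{j+1}$. The function added to $F'$ depends only on
$x_1,\dots,x_j$, so we again have a pair for $x_i$. The addition cancels $x_j$
in the gap. If $g=0$, the gap is unchanged. If $g\ne0$, then
$|g|\,\omega<4E(v)$, and by \eqref{eq:middle} the new gap at $v$ is at most
\[
E(v)+\tfrac58|g|\,\omega<\tfrac72E(v)\le\eta_i/4^j .
\]
In both cases the result has type (c).

The case $j=1$ is the statement of the lemma. The number of calls to
$\Dive(d+1)$ is at most $\prod_{j\le d}11j=11^d\,d!$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exchange}]
Let $s$ be the coefficient of $x_i$ in $G_{i+1}$. Then $|s|\le\frac12$, and
the coefficient of $x_i$ in $F_{i+1}$ is $-s$. Take
\[
(F_{i+1}+sG_i,\ G_{i+1}+sF_i)\ \text{ if }s\ge0,\qquad
(F_{i+1}-sF_i,\ G_{i+1}-sG_i)\ \text{ if }s<0 .
\]
This is a pair for $x_{i+1}$ in which $x_i$ does not occur, so it can stand at
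position $i$. Its width is $\eta_i'=\eta_{i+1}+|s|\eta_i\le\frac34\eta_i$.

For $x_i$, now at position $i+1$, one candidate is $(F_i,G_i)$. If $s\ne0$,
another is $(F_{i+1}/|s|,\,G_{i+1}/|s|)$, with its components exchanged when
$s<0$. Choose the one of smaller width. Then $\eta_{i+1}'\le\eta_i$ and
$|s|\eta_{i+1}'\le\eta_{i+1}$, so
\[
\eta_i'\eta_{i+1}'=\eta_{i+1}\eta_{i+1}'+\eta_i|s|\eta_{i+1}'
\le2\eta_i\eta_{i+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{slab}]
Each refutation passed to step 6 has $\nu M=0$ and $\nu r<0$, where we use
$\nu r\le\nu\rho$. Lemma \ref{basic} returns a basic solution in that step,
because a non-zero vector $\delta\ge0$ cannot have sum zero. A slab passed to
step 6 satisfies Definition \ref{answers}, by \eqref{eq:pair} with $i=1$.
Neither is returned if it uses a box row. So the output is an answer for the
given system.

Next we count the rounds for a fixed $R$. At step 3, let
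\[
\pi_j=\eta_1\cdots\eta_j,\qquad \Phi=\sum_{j=1}^d4^{d-j}\log_2\pi_j .
\]
By \eqref{eq:triangular}, the vectors $f_1,\dots,f_j$ have the same Gram
determinant as the independent integer vectors $c_1,\dots,c_j$. This
determinant is at least $1$, so Hadamard's inequality gives
$\|f_1\|_2\cdots\|f_j\|_2\ge1$. Together with \eqref{eq:weights}, this yields
\[
\beta^{-j}\le\pi_j\le(2R+1)^j .
\]
Since $\sum_jj4^{-j}<1$, the potential $\Phi$ stays in an interval of length at
most $4^d\log_2(\beta(2R+1))$.

Consider two consecutive visits to step 3. Step 2 increases no width. If a dive
took place in between, some width was divided by at least $4$, and $\Phi$
dropped by at least $2$. Otherwise there was an exchange at some position $i$.
By Lemma \ref{exchange}, it left $\pi_j$ unchanged for $j<i$, multiplied
$\pi_i$ by at most $\frac34$, and multiplied $\pi_j$ by at most $2$ for $j>i$.
So $\Phi$ changed by at most
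\[
4^{d-i}\log_2\tfrac34+\sum_{j>i}4^{d-j}
<4^{d-i}\bigl(\log_2\tfrac34+\tfrac13\bigr)<-\tfrac1{13}.
\]
Hence there are $O(4^d\log(\beta R))$ rounds.

It remains to bound $R$. Let $\Delta=(d+1)!\,2^{d\ell}$. It bounds all
subdeterminants of $M$, with the box rows and a column of ones appended, and it
does not depend on $R$. In step 6, let $\nu$ be the basic refutation, or
$\lambda_1+\mu_1$ in the case of a slab. We claim that each non-zero entry of
$\nu$ is at least $1/\Delta$.

For a refutation this is Cramer's rule. For a slab, the rows of $M$ in the
support of $\lambda_1$ are independent. Indeed, a dependence $\delta$ would give
a solution $(\delta,0)$ of the homogeneous form of \eqref{eq:pair}, and the
pair would not be basic. The same holds for $\mu_1$. Since
$\lambda_1M=-\mu_1M=c_1$ is an integer vector, Cramer's rule again proves the
claim.

In both cases $\nu r\le16^d$ and $\|\nu\|_1\le2\cdot16^d$, for a slab by
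\eqref{eq:weights}. If a box row has a non-zero multiplier, then
\[
16^d\ge\nu r\ge R/\Delta-2\cdot16^d\,2^\ell,
\qquad\text{and so}\qquad R\le\Delta\,16^d\,2^{\ell+2}.
\]
Thus $R$ is squared only while it is below this threshold. As it starts at
$2^\ell$, it takes $O(\log(d+1))$ values, and always
$\log R\le(d+1)^{O(1)}\ell$.

Altogether there are $4^d(d+1)^{O(1)}\ell$ rounds. Each has at most $11^d\,d!$
conflicts, by Lemma \ref{dive}. The bounds on the time and on the numbers in
the answer follow from Lemmas \ref{basic} and \ref{sizes}, from Cramer's rule
for a basic refutation, and from the fact that a solution lies in the box. The
multipliers returned form a basic solution of at most $2d$ equations, which
bounds their support.
\end{proof}

\section{Proof of Termination, Soundness and Completeness}
\label{app:main}

\begin{lemma}
\label{invariants}
With a valid procedure, the following hold throughout an execution of \IntSat
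with slabs.
\begin{enumerate}
\item Every solution of $S_0$, extended by the defining equations of the
  auxiliary variables, satisfies $S$.
\item Each bound is fresh when pushed, and each non-decision bound is
  justified.
\item Apart from the initial bounds and those of step 2.3, each bound is
  admissible when pushed.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the defining equations, the constraints learned in steps 2.2 and 2.3 are
non-negative combinations of the rows of $Q\xi+My\le b$, by Definition
\ref{answers}. Those learned in step 4 follow from $S$. This proves property 1.

Properties 2 and 3 are immediate for the initial bounds, propagations and
decisions. The bounds of step 2.3 are fresh, and are propagated by the
constraints just learned. If step 4 accepts $B$, the properties follow from
validity and from the test made there.

In the other case of step 4, write $A=A'DA''$, where $D$ is the last decision.
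By property 2, $S\cup A'\cup\{D\}$ implies every bound in $A''$. Some constraint
of $S$ is false in $A$, so $S\cup A'\models\no D$. The bound $D$ was fresh and
admissible in $A'$, and both notions are invariant under negation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Some step is always applicable. Indeed, if there is no conflict and $\xi$ is not
defined, a guarded or open variable has a fresh bound, and this bound is
admissible. Each step is finite, by validity and Theorem \ref{slab}.

Encode a stack as a binary word, with $0$ for a decision and $1$ for any other
bound. Order words lexicographically, a proper prefix being smaller. A push
extends the word, and step 4 turns a word $w0w'$ into $w1$. So every change of
the stack increases its word, and it suffices to count the possible words.

Split a stack just before the first bound of each open variable. The initial
part has at most $ub_i-lb_i+2$ bounds on each guarded variable $x_i$, because
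every fresh bound after the first two removes a value. By Lemma
\ref{invariants}, it has at most $H$ other bounds. It therefore has fewer than
$2^{W+H+1}$ possible words.

The other parts, or \emph{blocks}, number at most $k$, since there is no slab
in dimension zero. When a variable $z$ is opened, all guarded and previously
open variables are defined, and have no fresh bounds. By admissibility, the
block of $z$ then contains only bounds on $z$. If step 2.3 pushed a single
bound, there is a conflict, and the algorithm halts or pops that bound before
pushing another. Otherwise $z$ starts with at most $16^k+1$ values. In either
case its block has length at most $16^k+2$.

Every word thus has length at most $W+H+k(16^k+2)$, which gives the first value
of $\tau$. If each decision on an open variable defines it, such a decision
ends its block. A block is then absent, or has one of the forms $1\cdots1$ and
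$1\cdots10$. This leaves at most $2\cdot16^k+5$ possibilities per block, and
gives the second value of $\tau$.

After a call to \Slab, the algorithm halts or changes the stack before making
another call. Likewise, after a conflict of the core algorithm, it halts or
changes the stack. So there are at most $\tau$ calls and $\tau$ such conflicts,
and the execution terminates.

A point output in step 2.1 satisfies $Q\xi^*+My\le b$. The change of
coordinates is unimodular, so it gives an integer solution of $S_0$. If the
algorithm halts in step 3, Lemma \ref{invariants} shows that $S$ implies the
whole stack, in which a constraint of $S$ is false. Hence $S$ has no solution,
and by the same lemma neither has $S_0$. This proves claims 1 and 2.

For claim 3, the case $k=0$ involves no dives, so let $k\ge1$. When no variable
is open, the entries of the residual system have $O(L)$ bits. Suppose that a
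residual system $My\le r$ with entries of $\ell$ bits produces a slab, and that
the new variable is later defined to be $z^*\in[-\mu r,\lambda r]$. Write
$MU=(a\mid M')$. The next residual system is $M'y'\le r-az^*$. By Theorem
\ref{slab}, its entries have $(k+1)^{O(1)}\ell$ bits. Residual systems are built
from $S_0$ alone, and this nesting has depth at most $k$. So in every call
$\ell\le(k+1)^{O(k)}L$. By Theorem \ref{slab}, each of the at most $\tau$ calls
meets at most $(k+1)^{O(k)}L$ conflicts.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fpt}]
Here $\tau=2^{W+1+O(k^2)}$. Each call to \Slab takes time
$(k+1)^{O(k)}\poly(L)$, and adds at most one variable and four constraints.
Each conflict of the core algorithm adds at most one constraint. So at most
$5\tau$ constraints are added to $S$.

Since $H=0$, every bound on the stack lies in the initial domain of a guarded
or open variable, and has $(k+1)^{O(k)}\poly(L)$ bits. The same estimate holds
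for the coefficients added in step 2, as each defining equation comes from a
product of at most $k$ slab matrices. The coefficients of a converted clause
are sums of differences of bounds from the stack and from $S$, with one term
per literal. A clause converted into a bound yields no larger number than those
of its literals. Propagation and resolution-based analysis take time polynomial
in the size of $S$ and of the stack. The total time is therefore polynomial in
$\tau$, $(k+1)^k$ and $L$. With no guarded variables, $W=0$ and $k=n$.
\end{proof}

\end{document}
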